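# Learning and Clustering Noisy Gaussian Mixtures Takes Cubic Memory When the Noise Sees the Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the memory that a one-pass learner needs when a small constant fraction $\epsilon$ of its samples is corrupted by an adversary who can read that memory. Consider a family of distributions that is nearly linear in $D$ parameters, and whose score obeys a transportation inequality typical of $d$-dimensional data. If the adversary chooses which points to replace, then estimating the parameters takes $\Omega(dD)$ bits, however long the stream is. It follows that learning a bounded, well-conditioned mixture of $k$ Gaussians in $\mathbb{R}^n$ to total variation distance $c\sqrt\epsilon$ takes $\tilde\Theta(kn^3)$ bits. This is the size of an entire training sample, and $n$ times the size of the answer.

For malicious noise, where the corrupted positions are random, we treat streams of polynomial length. We show that $\tilde\Theta(n^3)$ bits are needed to estimate one well-conditioned covariance to constant Frobenius error, or to cluster two well-separated concentric Gaussians. The proofs run the learner on a small pool of points that is recycled indefinitely, and pass off the imperfections of the recycling as noise.

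## 1 Introduction

Much of classical statistics can be done without keeping the data. To fit a Gaussian in $\mathbb{R}^n$, one adds up the points and their outer products and discards each point after use. The same works for a mixture of $k$ Gaussians that lie far apart, and the memory needed is about the $kn^2$ numbers of the answer.

Algorithms that tolerate noise usually look different. Brubaker [8] showed that separated logconcave mixtures can be clustered in polynomial time under malicious noise, and later work handles arbitrary mixtures of Gaussians [4, 5]. These algorithms hold a large set of points and decide which ones to trust. For a Gaussian mixture, a sufficient sample has about $kn^2$ points [3], and so about $kn^3$ bits. This paper asks whether a smaller summary can replace it. We show that none can when the adversary sees the learner's state, as it does in the original model of malicious errors [17, 28].

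A *learner with $s$ bits* has at most $2^s$ states and a fixed initial state $Z_0$. It reads $T$ points. On reading $x_t$, it moves from $Z_{t-1}$ to $Z_t$ by an arbitrary rule, which may depend on $t$ and on fresh coins. Its output is a function of $Z_T$. Computation is free.

The points come from a distribution $F$ by way of an adversary, who knows $F$, the learner's rules and the current state. The adversary does not know future points or future coins. We consider two kinds of source.

- In an *$\epsilon$-malicious source* [8, 17, 28], each point is drawn from $F$ with probability $1-\epsilon$ and is otherwise chosen by the adversary.
- In an *$\epsilon$-nasty source*, each point is drawn from $F$ and shown to the adversary, who may replace it, at most $\epsilon T$ times in all. This is an online form of the model of [9].

A learner solves a problem if it succeeds with probability $2/3$ for every admissible $F$ and every source of the given kind.

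### 1.1 Results

Our general bound concerns families that are well approximated by their score. Write $W_2$ for the quadratic Wasserstein distance, and $\Phi_*\nu$ for the law of $\Phi(x)$ when $x\sim\nu$.

**Definition 1.** A family $\{F_\omega:\omega\in\mathbb{R}^D,\ \|\omega\|\le2\Delta\}$ is *$\epsilon$-regular of dimension $d$* if there are a probability measure $\gamma$ and a map $\Phi$ from the sample space to $\mathbb{R}^D$ with the following properties.

1. $\|\Phi\|^2\le D$ everywhere, and $E_\gamma[\Phi\Phi^T]\preceq I$.
2. $\|F_\omega-(1+\omega\cdot\Phi)\gamma\|_1\le\epsilon/100$ for every $\omega$.
3. $W_2(\Phi_*\nu,\Phi_*\gamma)^2\le D\sqrt{\mathrm{KL}(\nu\|\gamma)/d}$ for every distribution $\nu$.

Item 3 says that it takes about $d$ bits of information about a point to change the law of its score appreciably. It holds with $d=D/(8\lambda)$ whenever $\gamma$ is 1-strongly logconcave and $\Phi$ is $\sqrt\lambda$-Lipschitz. Gaussians of unknown covariance contain a regular family with $D=\Theta(n^2)$, $d=\Theta(n)$ and $\Delta=\Theta(\sqrt\epsilon)$, and so do Ising models (Proposition 9).

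The *$k$-fold mixture* with parameters $\omega_1,\dots,\omega_k$ picks $j\in[k]$ uniformly, draws $x\sim F_{\omega_j}$ and outputs $(j,x)$. Revealing $j$ only helps the learner.

**Theorem 1.** *Let $0<\epsilon<1$ and $0<\Delta\le\sqrt{\epsilon/50}$. There are $c,D_0>0$, depending only on $\epsilon$ and $\Delta$, such that the following holds for every $\epsilon$-regular family of dimension $d$ with $D\ge D_0$ parameters, and for all $k$ and $T$. Suppose that a learner reads an $\epsilon$-nasty source for the $k$-fold mixture and finds estimates with $\frac1k\sum_j\|\hat\omega_j-\omega_j\|\le\Delta/4$. Then it uses at least $c\,kdD$ bits.*

Let $\mathcal G_{n,k}$ be the class of mixtures of $k$ Gaussians in $\mathbb{R}^n$ whose means have norm at most $nk$ and whose covariances are *well-conditioned*, meaning $I/2\preceq\Sigma\preceq2I$.

**Theorem 2.** *There are absolute constants $c_0,\epsilon_0>0$ such that the following holds for every fixed $\epsilon\le\epsilon_0$, all large $n$ and all $k$. Learning $\mathcal G_{n,k}$ to total variation distance $c_0\sqrt\epsilon$ from an $\epsilon$-nasty source takes $\Omega_\epsilon(kn^3)$ bits, for every $T$. This is so even if the weights are equal and the means are known and at distance at least $n$ from each other. Conversely, $O_\epsilon(kn^3\log^2(nk))$ bits suffice for distance $O(\epsilon)$.*

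The next theorem weakens the adversary to malicious noise and allows large errors. It also covers clustering.

**Theorem 3.** *Let $0<\epsilon\le1/2$ and $\Delta\ge1$. Suppose that a learner with $s$ bits reads $T$ points from an $\epsilon$-malicious source in $\mathbb{R}^n$ and solves one of the following problems, in which all covariances are well-conditioned.*

*(a) For $F=\mathcal N(0,\Sigma)$, find $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_F\le\Delta$.*

*(b) For $F=\frac12\mathcal N(0,\Sigma_+)+\frac12\mathcal N(0,\Sigma_-)$ with $\|\Sigma_+-\Sigma_-\|_F\ge\Delta$, find a partition of $\mathbb{R}^n$ into two sets that misclassifies at most $1/4$ of the mass.*

*Then, for an absolute constant $c>0$,*
$$s+n^2\ \ge\ \frac{c\,\epsilon^8\,n^3}{\Delta^4\log^5(T/\epsilon)}.$$
*Conversely, for fixed $\epsilon\le\epsilon_0$, $O_\epsilon(n^3\log^2n)$ bits and $O_\epsilon(n^2\log n)$ points suffice for (a). They also suffice for (b) once $\Delta$ exceeds an absolute constant.*

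The components in (b) overlap in only $e^{-\Omega(\Delta^2)}$ of their mass.

These results have three limitations. The factor $k$ is proved only for nasty noise. The constants in the lower bounds of Theorems 1 and 2 may be exponentially small in $1/\epsilon$. Finally, learners that can keep coins secret from the adversary are not covered. A deterministic learner has no secrets, so for it the bounds hold in the usual strong contamination model, with the points read in their given order.

### 1.2 Previous Work

Brubaker's Robust PCA [8] was followed by efficient robust estimators for one Gaussian [12, 18], and then for mixtures [4, 5]. Ashtiani et al. [3] determined the sample complexity of Gaussian mixtures.

The closest work is that of Diakonikolas, Kane, Pensia and Pittas [14]. They assume that the corrupted points are independent draws from one fixed distribution. Under that assumption they estimate a mean with $\tilde O(n)$ memory, and a covariance to Frobenius error $O(\epsilon\log(1/\epsilon))$ with $\tilde O(n^2)$ memory. They ask about stronger adversaries and about mixture models. Theorem 3 shows that their covariance guarantee is unattainable under malicious noise, even if much larger errors are allowed. For sample complexity, by contrast, adversaries that adapt to the sample are polynomially equivalent to oblivious ones [6].

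Ajtai et al. [2] study adversaries that see the state, which they call white-box, on worst-case streams. Their lower bounds come from two-party communication. That approach does not apply directly here, because either half of a long random stream is enough to solve the problem.

Raz [25] and Garg, Raz and Tal [15] show that some problems, such as parity, need either much memory or exponentially many samples. Brown, Bun and Smith [7] prove bounds of the form "example size times model size" for natural problems, which decay as the stream grows. A recent preprint [31] studies memory for Gaussian mixtures and related problems with independent samples. In Theorems 2 and 3(a), the hard instances are easy without noise, so the entire extra factor of $n$ is the price of robustness.

We borrow several ideas.

- Reusing randomness against a machine with little memory is due to Nisan and Zuckerman [23].
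- The sequential coupling in Lemma 5 is Marton's [20], and Lemma 4 is a discrete form of Gyöngy's mimicking [16].
- Drawing the data before the parameter resembles quiet planting [1].
- Outliers that cancel a low moment appear in lower bounds for robust testing [13].
- Bubeck and Sellke [10] also gain a factor of the dimension from isoperimetry, for a different notion of robustness.

## 2 The Adversary

We first describe a simulation in which the learner never sees more than a fixed pool $X$ of points from $\gamma$. The pool has $m$ points for each component, with $m$ well below $D$, which is too few to reveal the parameter.

Replaying the pool would fail, since the learner could remember a point and recognize it. But a learner with $s\ll kmd$ bits knows much less than $d$ bits about a typical point. So a small move of the points produces a pool $\tilde X$ about which the learner knows nothing at all. We make such a move before every step, always starting from the original $X$.

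> **Algorithm 1** Recycle
>
> **Input:** A learner, a distribution $\gamma$, a pool size, and a scalar $v\ge1$.
>
> 1. Draw a pool $X$ whose rows are independent points from $\gamma$.
> 2. For $t=1$ to $T$:
>    - (a) From $(X,Z_{t-1})$ and fresh coins, draw a pool $\tilde X$ that has the law of $X$, is independent of $Z_{t-1}$, and is close to $X$ (Lemma 5 or 6).
>    - (b) Form a point from a uniformly random row of $\tilde X$ and give it to the learner.
> 3. Give each row an independent label $\theta$, equal to $1$ with probability $v/(v+1)$ and to $-v$ otherwise. Draw an independent standard Gaussian array $N$.
> 4. Compute the parameter $\omega$ from $(X,\theta,N)$.

We write $\pi$ for the law of a label. It has mean zero and variance $v$.

The parameter is chosen after the learner has finished. For one component it is
$$\omega=\tau\sum_i\theta_i\Phi(x_i)+\sqrt\tau N,\qquad \tau=\Delta^2/D.$$
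The learner cannot estimate $\omega$, because it knows nothing about $N$. On the other hand, conditioning on $\omega$ tilts row $i$ by roughly $\exp(\theta_i\,\omega\cdot\Phi(x_i))$. Rows with label $1$ therefore look like samples from $F_\omega$, and the rare rows with label $-v$ are outliers.

The outliers are essential. Because the labels have mean zero, the moves of step 2a add up in the formula for $\omega$ like a random walk. Their total effect is small enough that the rows of $\tilde X$ also look like samples from $F_\omega$, even given the learner's state.

The real adversary needs no pool. Knowing $\omega$ and the state, it imitates the conditional law of the next simulated point.

## 3 Preliminaries

Sample spaces are standard Borel. The letters $c$ and $C$ denote absolute positive constants unless stated otherwise. For finite measures we write $\operatorname{def}(F,q)=\int(F-q)_+$, which equals $d_{TV}(F,q)$ when both are probability measures. We take $n=2p$ even, since an odd dimension can be padded with an independent coordinate.

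For well-conditioned $\Sigma,\Sigma'$ with $\delta=\|\Sigma-\Sigma'\|_F$, we use
$$d_{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\ \ge\ \max\{c\min(1,\delta),\ 1-e^{-c\delta^2}\}.\tag{1}$$
The first bound is from [11]. The second follows from the formula for the Hellinger affinity of two Gaussians.

### 3.1 From a Simulation to a Source

In Algorithm 1, let $q_t=q_t(\cdot\mid\omega,Z_{t-1})$ be the conditional law of the $t$th point given the parameter and the state.

**Lemma 4.** *Assign a distribution $F$ to each value of $\omega$.*

*(i) If $E\,d_{TV}(F,q_t)\le\epsilon/10$ for all $t$, then there are $\epsilon$-nasty sources, one for each $\omega$, under which the law of $(\omega,Z_T)$ is within total variation distance $1/10$ of its law in the simulation.*

*(ii) If $E\operatorname{def}((1-\epsilon)F,q_t)\le\eta$ for all $t$, then the same holds for $\epsilon$-malicious sources, with distance $T\eta$.*

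*Proof.* Draw $\omega$ from its marginal law, and draw the $t$th point from $q_t(\cdot\mid\omega,Z_{t-1})$. By induction on $t$, the pair $(\omega,Z_t)$ has the same law in this run as in the simulation.

For (i), realize $q_t$ from the clean point by a maximal coupling. The expected number of replacements is at most $\epsilon T/10$. An adversary that stops when its budget runs out therefore departs from this run with probability at most $1/10$.

For (ii), let $\delta=\operatorname{def}((1-\epsilon)F,q_t)$. The measure $(q_t-(1-\epsilon)F)_+$ has mass $\epsilon+\delta$. Normalize it and use it as the noise distribution. The resulting point has a law within $\delta$ of $q_t$. Coupling the two runs step by step gives the claim. □

### 3.2 Refreshing the Pool

In both lemmas, $Z$ is jointly distributed with $X$ and takes at most $2^s$ values. The pool $\tilde X$ is drawn from $(X,Z)$ with fresh coins.

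**Lemma 5.** *Let $X$ have $R$ independent rows $x_r\sim\gamma$, and assume item 3 of Definition 1. There is a pool $\tilde X$ with the law of $X$ and independent of $Z$ such that*
$$\frac1R\sum_rE\|\Phi(x_r)-\Phi(\tilde x_r)\|^2\le D\sqrt{s/(Rd)}.$$

*Proof.* Let $\nu_r$ be the law of $x_r$ given $(Z,x_{<r})$. Take an optimal coupling of $\Phi_*\nu_r$ and $\Phi_*\gamma$, chosen measurably [29], and lift it to a coupling of $\nu_r$ and $\gamma$. Use it to draw $\tilde x_r$ given $x_r$.

Given $(Z,x_{<r},\tilde x_{<r})$, the point $x_r$ still has law $\nu_r$, so $\tilde x_r$ has law $\gamma$. Hence $\tilde X$ has the law of $X$ and is independent of $Z$. The chain rule gives $\sum_rE\,\mathrm{KL}(\nu_r\|\gamma)=I(X;Z)\le s$, and Jensen's inequality completes the proof. □

**Lemma 6.** *Let $X$ be a standard Gaussian matrix and let $L>0$. There is a standard Gaussian matrix $\tilde X$, independent of $Z$, such that $\|X-\tilde X\|_F^2\le4(s+3L)$ with probability at least $1-2e^{-L}$.*

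*Proof.* Let $\mu$ be the law of $X$, and let $r^2=4(s+3L)$. The states of probability below $e^{-s-L}$ have total probability at most $e^{-L}$. For these states, draw $\tilde X$ independently.

For any other state, the conditional law $\nu$ of $X$ satisfies $\nu\le e^{s+L}\mu$. If a closed set $S$ has $\nu(S)>e^{-L}$, then $\mu(S)\ge e^{-s-2L}$. Its closed $r$-neighborhood $S^r$ satisfies $\mu(S)(1-\mu(S^r))\le e^{-r^2/4}$ [21], so $\mu(S^r)\ge1-e^{-L}$. Thus $\nu(S)\le\mu(S^r)+e^{-L}$ for every closed $S$. By Strassen's theorem [26], this gives a coupling of $\nu$ and $\mu$ at distance at most $r$ with probability at least $1-e^{-L}$. □

### 3.3 Two Gaussian Lemmas

**Lemma 7.** *Let $P=\mathcal N(u,\tau\Gamma)$ and $\tilde P=\mathcal N(\tilde u,\tau\tilde\Gamma)$, where $\frac34I\preceq\Gamma,\tilde\Gamma\preceq I$. For every event $E$,*
$$P(E)\le\exp\big(\|u-\tilde u\|^2/\tau+\|\Gamma-\tilde\Gamma\|_F^2\big)\,\tilde P(E)^{1/2}.$$

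*Proof.* Change coordinates so that $\tilde P$ is standard and $P$ has mean $w$ and diagonal covariance with entries $\lambda_l\in[3/4,4/3]$. Then
$$\int\Big(\frac{dP}{d\tilde P}\Big)^2d\tilde P=\prod_l\frac{\exp(w_l^2/(2-\lambda_l))}{\sqrt{1-(1-\lambda_l)^2}}\le\exp\Big(\tfrac32\|w\|^2+\sum_l(1-\lambda_l)^2\Big).$$
Here $\|w\|^2\le\frac43\|u-\tilde u\|^2/\tau$ and $\sum_l(1-\lambda_l)^2\le\frac{16}9\|\Gamma-\tilde\Gamma\|_F^2$. Now apply Cauchy–Schwarz. □

A malicious adversary can add mass but cannot remove it selectively. The next lemma spreads a small deficit almost evenly. For $L\ge2$ let $\rho^2=1/(2L)$, and let $U$ be the channel $w\mapsto\rho w+\sqrt{1-\rho^2}\,\xi$, with $\xi$ standard Gaussian. We write $Uq$ for the image of a measure $q$.

**Lemma 8.** *Let $F$ be a well-conditioned centered Gaussian. If $\operatorname{def}(F,q)\le\delta\le e^{-2}$, then $\operatorname{def}((1-e\sqrt\delta)UF,Uq)\le e^{-L}$.*

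*Proof.* We have $q\ge(1-f)F$ for some $0\le f\le1$ with $\int f\,dF\le\delta$. Let $w\sim F$, let $x$ be its image under the channel, and put $\bar f(x)=E[f(w)\mid x]$. Then $Uq\ge(1-\bar f)UF$.

In an eigenbasis of the covariance, the pairs $(w_l,x_l)$ are independent and have squared correlation at most $2\rho^2=1/L$. Gaussian hypercontractivity [22] gives $\|\bar f\|_L\le\|f\|_2\le\sqrt\delta$. By Markov's inequality, $\bar f>e\sqrt\delta$ with probability at most $e^{-L}$. □

### 3.4 Regular Families

For a $p\times p$ matrix $M$, let $F_M$ be the law of $(a,M^Ta+\xi)$, where $a$ and $\xi$ are independent standard Gaussians in $\mathbb{R}^p$. Its covariance has upper right block $M$, and is well-conditioned when $\|M\|\le1/4$.

**Proposition 9.** *Let $\Delta=c\sqrt\epsilon$ for a small absolute constant $c$, and let $n$ be large in terms of $\epsilon$. The family $\{F_M:\|M\|_F\le2\Delta\}$ is $\epsilon$-regular of dimension $n/32$. So is the family of Ising models on $\{\pm1\}^n$ with weights proportional to $\exp(\sum_{i<j}\omega_{ij}x_ix_j)$ and $\|\omega\|\le2\Delta$.*

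*Proof.* If $\gamma$ is 1-strongly logconcave, then $W_2(\nu,\gamma)^2\le2\mathrm{KL}(\nu\|\gamma)$ [24, 27]. For a $\sqrt\lambda$-Lipschitz map with $\|\Phi\|^2\le D$, this gives
$$W_2(\Phi_*\nu,\Phi_*\gamma)^2\le\min\{2\lambda\,\mathrm{KL},\,4D\}\le\sqrt{8\lambda D\,\mathrm{KL}},$$
which is item 3 with $d=D/(8\lambda)$.

For the Gaussian family, let $\gamma$ be standard and $D=p^2$. Let $\Phi(a,b)=\bar a\bar b^T$, where the bar denotes projection onto the ball of radius $\sqrt p$. Item 1 follows from rotational symmetry. Since $\lambda=2p$, item 3 holds with $d=p/16$.

The density of $F_M$ with respect to $\gamma$ is $\ell=\exp(a^TMb-\|M^Ta\|^2/2)$. Both $E_\gamma[\ell\,a^TMb]$ and $E_\gamma(a^TMb)^2$ equal $\|M\|_F^2$, so
$$E_\gamma(\ell-1-a^TMb)^2=\det(I-2MM^T)^{-1/2}-1-\|M\|_F^2=O(\Delta^4).$$
By rotational symmetry again,
$$E_\gamma\langle M,ab^T-\Phi\rangle^2=\|M\|_F^2\,p^{-2}\,E_\gamma\|ab^T-\Phi\|_F^2=O(\Delta^2/p).$$
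These two bounds give item 2.

For Ising models, let $\gamma$ be uniform and $\Phi(x)=(x_ix_j)_{i<j}$. Item 1 is immediate. Points at Hamming distance $h$ satisfy $\|\Phi(x)-\Phi(x')\|^2\le8Dh/n$, and Marton's inequality [20] gives a coupling with $E\,h\le\sqrt{n\,\mathrm{KL}/2}$. This is item 3. For $f=\omega\cdot\Phi$, hypercontractivity gives $\|f\|_r\le r\|\omega\|$ for $r\ge2$. Summing the exponential series gives $E|e^f-1-f|=O(\Delta^2)$, and item 2 follows. □

### 3.5 Storing the Sample

**Proposition 10.** *For any subclass of $\mathcal G_{n,k}$ and either kind of source, a learner can output a member of the subclass within total variation distance $O(\epsilon)$ of $F$. It uses $T=O(\epsilon^{-2}kn^2\log(nk/\epsilon))$ points and $O(Tn\log(nk/\epsilon))$ bits.*

*Proof.* Round each point to a grid of mesh $\epsilon/n$ in a cube of side $(nk/\epsilon)^C$, and store it. Every density $f$ in the class has $\sum_l\int|\partial_lf|=O(n)$. Spreading a rounded point uniformly over its cell therefore recovers $f$ to within $O(\epsilon)$, so rounding changes distances within the class by $O(\epsilon)$.

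Discretizing the parameters gives an $\epsilon$-cover $\mathcal C$ inside the subclass with $\log|\mathcal C|=O(kn^2\log(nk/\epsilon))$. Following Yatracos [30], consider for each pair in $\mathcal C$ the set of grid points that is more likely under the first than under the second. With probability $2/3$, at most $2\epsilon T$ points are corrupted and the clean frequency of each of these sets is within $\epsilon$ of its probability. The member of $\mathcal C$ with the smallest maximum discrepancy on these sets is then within $O(\epsilon)$ of $F$. □

## 4 Analysis

Section 4.1 shows that the simulation produces nearly clean points for any regular family. Section 4.2 proves the stronger statement needed for malicious noise, for Gaussians. Section 4.3 derives the theorems.

Throughout, we fix a step $t$ and write $Z=Z_{t-1}$. We often use the fact that $(\theta,N)$ is independent of $(X,Z,\tilde X)$.

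### 4.1 Recycling in a Regular Family

Under the assumptions of Theorem 1, set
$$v=100/\epsilon,\qquad \tau=\Delta^2/D,\qquad \zeta=(\epsilon/100)^2,\qquad m=\lfloor c_1D\rfloor,$$
where $c_1>0$ is small and $D_0$ is large in terms of $\epsilon$ and $\Delta$. The pool has rows $x_{ji}$ for $j\in[k]$ and $i\in[m]$. Step 2a uses Lemma 5, and step 2b gives the learner $(j,\tilde x_{ji})$ for a random row. Step 4 sets
$$S_j=\sum_i\theta_{ji}\Phi(x_{ji}),\qquad\omega_j=\tau S_j+\sqrt\tau N_j.$$

Let $\omega_j'=\omega_j$ if $\|\omega_j\|\le2\Delta$, and let $\omega'_j=0$ otherwise. Since $E\|\tau S_j\|^2\le\tau mv\Delta^2$,
$$\Pr[\omega_j'\ne\omega_j]\le4\tau mv+e^{-D/8}\le\epsilon/100.\tag{2}$$
Let $F$ be the $k$-fold mixture with parameters $\omega_j'$.

**Lemma 11.** *If $s\le(2\zeta/(v\Delta^2))^2\,kmd$, then $E\,d_{TV}(F,q_t)\le\epsilon/10$.*

*Proof.* For $w\in\mathbb{R}^D$ define
$$g_w(\theta,x)=\exp\big(\theta\,w\cdot\Phi(x)-\tau\theta^2\|\Phi(x)\|^2/2\big),\qquad h(w)=E_{\pi\otimes\gamma}\,g_w.$$
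Let $G_w$ be the distribution with density $g_w/h(w)$ with respect to $\pi\otimes\gamma$. The proof rests on two claims. The first says that $g_w$ is almost normalized. The second says that refreshed rows follow $G_{\omega_j}$.

**Claim 12.** $E|h(\omega_j)-1|\le\zeta$.

**Claim 13.** *Let $P_{ji}$ be the law of $(\theta_{ji},\tilde x_{ji})$ given $(\omega,Z)$. Then $\frac1{km}\sum_{j,i}E\,d_{TV}(P_{ji},G_{\omega_j})\le\epsilon/100$.*

It remains to compare the $x$-marginal $\bar G_w$ of $G_w$ with $F_w$, for $\|w\|\le2\Delta$. Put $\beta=\min\{1,\pi(1)/h(w)\}$, so that $\bar G_w\ge\beta\,g_w(1,\cdot)\gamma$. We have $g_w(1,\cdot)\ge1+w\cdot\Phi-\Delta^2/2$ and $1-\beta\le1-\pi(1)+|h(w)-1|$. By item 2 of Definition 1,
$$d_{TV}(F_w,\bar G_w)\le(1-\beta)+\operatorname{def}(F_w,g_w(1,\cdot)\gamma)\le\frac{3\epsilon}{100}+|h(w)-1|.$$
Combining this with Eqn. 2, the two claims and the convexity of $d_{TV}$ gives $E\,d_{TV}(F,q_t)\le6\epsilon/100$. □

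*Proof of Claim 12.* Let $b=2v^2\Delta^2$ and fix a vector $V$ with $\|V\|\le2v\sqrt D$. For $(\theta,x)\sim\pi\otimes\gamma$, the variable $u=\tau\theta\,\Phi(x)\cdot V$ has mean zero. By item 1 of Definition 1, it also satisfies $|u|\le b$ and $Eu^2\le\tau^2v\|V\|^2\le b^2/D$. Hence
$$E\,e^u\le\exp(b^2e^b/D).\tag{3}$$

Let $V'$ and $V''$ be fresh independent copies of $\theta\Phi(x)$. Integrating out $N_j$ gives
$$E\,h(\omega_j)=E\,e^{\tau S_j\cdot V'}\ge1,\qquad E\,h(\omega_j)^2=E\,e^{\tau S_j\cdot(V'+V'')+\tau V'\cdot V''}.$$
Apply Eqn. 3 to each of the $m$ terms of $S_j$ with $V=V'+V''$, and then once more with $V=V''$. We obtain
$$E(h(\omega_j)-1)^2\le E\,h(\omega_j)^2-1\le\exp\big((m+1)b^2e^b/D\big)-1.$$
This is at most $\zeta^2$ by the choice of $c_1$ and $D_0$. □

*Proof of Claim 13.* Let $P$ be the law of $(Z,\omega,\theta,\tilde X,X)$. Define a second law $Q$ as follows.

- The state $Z$ has its law under $P$.
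- The $\omega_j$ are independent $\mathcal N(0,\tau I)$ vectors, independent of $Z$.
- Given these, the labelled rows $(\theta_{ji},\tilde x_{ji})$ are independent with laws $G_{\omega_j}$.
- The pool $X$ has the same conditional law given $(Z,\tilde X)$ as under $P$.

Under $P$, the variables $Z$, $\theta$ and $\tilde X$ are independent. Given $(Z,\theta,\tilde X,X)$, the $\omega_j$ are independent with laws $\mathcal N(\tau S_j,\tau I)$. With $\tilde S_j=\sum_i\theta_{ji}\Phi(\tilde x_{ji})$, it follows that
$$\log\frac{dP}{dQ}=\sum_j\Big[\omega_j\cdot(S_j-\tilde S_j)-\frac\tau2\|S_j\|^2+\frac\tau2\sum_i\theta_{ji}^2\|\Phi(\tilde x_{ji})\|^2+m\log h(\omega_j)\Big].$$

Take expectations under $P$. In the first term, $\omega_j$ may be replaced by $\tau S_j$. The labels have mean zero and are independent of each other and of both pools, so the third term has the same expectation as $\frac\tau2\|\tilde S_j\|^2$. The first three terms therefore contribute
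$$\frac\tau2E\|S_j-\tilde S_j\|^2=\frac{\tau v}2\sum_iE\|\Phi(x_{ji})-\Phi(\tilde x_{ji})\|^2.$$
By Lemma 5, Claim 12 and the bound on $s$,
$$\frac{\mathrm{KL}(P\|Q)}{km}\le\frac{v\Delta^2}2\sqrt{\frac s{kmd}}+\zeta\le2\zeta.$$

Under $Q$ the labelled rows are independent given $(\omega,Z)$. The chain rule thus gives $\sum_{j,i}E\,\mathrm{KL}(P_{ji}\|G_{\omega_j})\le\mathrm{KL}(P\|Q)$. By Pinsker's and Jensen's inequalities, the average distance is at most $\sqrt\zeta=\epsilon/100$. □

### 4.2 Recycling under Malicious Noise

Lemma 4(ii) needs an error below $1/T$ in every step. To reach it, we use a version of the construction in which the comparison law is exactly Gaussian. Let $v=2/\epsilon$ for problem (a) and $v=1$ for problem (b), and set
$$L=\lceil C_L\log(T/\epsilon)\rceil,\quad\rho^2=\frac1{2L},\quad\tau=\Big(\frac{8L\Delta}p\Big)^2,\quad m=\Big\lfloor\frac1{256\tau v^2}\Big\rfloor,\quad\zeta=\frac{\epsilon^2}{200}.$$
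Also let $\kappa=C_\kappa\tau v^2Lp(s+L)$. Here $C_L$ and $C_\kappa$ are large absolute constants.

In this section we assume that $s+n^2\le c_2\epsilon^8n^3/(\Delta^4L^5)$ for a small absolute constant $c_2$. In particular $\Delta^4L^5/\epsilon^8\le c_2n$, so $n$ is large. Substituting the parameters gives
$$L\le p\le m\le p^2,\qquad\kappa+L\le\zeta^2m.\tag{4}$$

The pool $X=(A,B)$ has $m$ standard Gaussian rows $(a_i,b_i)\in\mathbb{R}^p\times\mathbb{R}^p$. Step 2a uses Lemma 6. In step 2b we pick a random row $J$, form
$$w=(\tilde a_J,\ \tilde b_J+\sqrt\tau\,\|\tilde a_J\|\,\xi)$$
with a fresh standard Gaussian $\xi$, and pass $w$ through the channel $U$.

For step 4, let $H=\operatorname{diag}(\theta)A$. Let $\Gamma=I-\tau H^TH$ if $\tau\|H\|^2\le1/4$, and let $\Gamma=I$ otherwise. The parameter is the $p\times p$ matrix
$$M=\tau H^TB+\sqrt\tau\,\Gamma^{1/2}N.\tag{5}$$
The clean distribution is $F=UF_M$ for (a), and $F=\frac12UF_M+\frac12UF_{-M}$ for (b).

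For the analysis, define $\tilde H$, $\tilde\Gamma$ and $\tilde M$ in the same way from $\tilde X$. Let $Y=\tilde B+\sqrt\tau\tilde HN'$, where $N'$ is a fresh standard Gaussian $p\times p$ matrix, and let $y_i$ be the rows of $Y$. On the event $|\theta_J|=1$, the tuple $(M,Z,\theta_J,w)$ has the same law as $(M,Z,\theta_J,(\tilde a_J,y_J))$.

Let $G_M$ be the law of a label $\theta\sim\pi$ together with a point from $F_{\theta M}$. Define a law $Q$ for $(Z,M,\theta,\tilde A,Y)$ as follows. The state $Z$ has its true law. The matrix $M$ is independent of $Z$ and has independent $\mathcal N(0,\tau)$ entries. Given both, the rows $(\theta_i,\tilde a_i,y_i)$ are independent draws from $G_M$.

**Lemma 14.** *Every event $E$ concerning $(Z,M,\theta,\tilde A,Y)$ has probability at most $6e^{-L}+e^\kappa Q(E)^{1/2}$ in the simulation.*

*Proof.* We first show that $Q$ is what results from using $\tilde M$ in place of $M$. The variables $Z,\theta,\tilde A,\tilde B,N,N'$ are independent. Condition on the first three, and suppose that $\tau\|\tilde H\|^2\le1/4$. The pairs of corresponding columns of $\tilde M$ and $Y$ are then independent centered Gaussians, each with covariance
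$$\begin{pmatrix}\tau I&\tau\tilde H^T\\ \tau\tilde H&I+\tau\tilde H\tilde H^T\end{pmatrix}.$$
So $\tilde M$ has independent $\mathcal N(0,\tau)$ entries, and $Y-\tilde H\tilde M$ is an independent standard Gaussian matrix. Thus the law of $(Z,\tilde M,\theta,\tilde A,Y)$ agrees with $Q$ on the event $\tau\|\tilde H\|^2\le1/4$.

Next we compare $M$ with $\tilde M$. Let $W_i=a_ib_i^T-\tilde a_i\tilde b_i^T$. Call $(X,\tilde X,\theta)$ *good* if the following hold.

1. $\|X-\tilde X\|_F^2\le4(s+3L)$.
2. $\|A\|,\|\tilde A\|\le4\sqrt m$.
3. Every row of $X$ and $\tilde X$ has norm at most $5\sqrt p$.
4. $\|\sum_i\theta_iW_i\|_F^2\le Cv^2L\sum_i\|W_i\|_F^2$.

Item 1 is Lemma 6. Items 2 and 3 are standard Gaussian tail bounds [19], in view of Eqn. 4. Item 4 is the bounded differences inequality applied to $\theta$ with both pools fixed. The total failure probability is at most $6e^{-L}$.

On the good event, $\tau\|H\|^2$ and $\tau\|\tilde H\|^2$ are at most $1/16$. Hence
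$$p\|\Gamma-\tilde\Gamma\|_F^2\le p\tau^2(\|H\|+\|\tilde H\|)^2\|H-\tilde H\|_F^2\le p\tau v^2\|X-\tilde X\|_F^2.$$
Item 3 gives $\sum_i\|W_i\|_F^2\le100p\|X-\tilde X\|_F^2$, and so
$$\tau\|H^TB-\tilde H^T\tilde B\|_F^2=\tau\Big\|\sum_i\theta_iW_i\Big\|_F^2\le C\tau v^2Lp\,\|X-\tilde X\|_F^2.$$
These two quantities sum to at most $\kappa$.

Condition on everything but $N$, and apply Lemma 7 to the Gaussian vectors $M$ and $\tilde M$ in $\mathbb{R}^{p^2}$. Averaging with Jensen's inequality shows that $\Pr[E\text{ and good}]\le e^\kappa Q(E)^{1/2}$. □

Let $\delta(M,Z)$ be the total variation distance between $G_M$ and the law of $(\theta_J,\tilde a_J,y_J)$ given $(M,Z)$.

**Lemma 15.** *We have $E(\delta-\zeta)_+\le7e^{-L}$ and $\Pr[\|M\|>1/4]\le7e^{-L}$. Moreover,*
$$E\operatorname{def}((1-\epsilon)F,q_t)\le\frac1{100T}.$$

*Proof.* For each $(M,Z)$, choose a set $S$ whose conditional probability is $G_M(S)-\delta$. Let $\phi$ be the fraction of the rows $(\theta_i,\tilde a_i,y_i)$ that lie in $S$, so that $\delta=E[G_M(S)-\phi\mid M,Z]$. Let $E_1$ be the event that $G_M(S)-\phi>\zeta$.

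Hoeffding's inequality gives $Q(E_1)\le e^{-2\zeta^2m}$. By Lemma 14 and Eqn. 4, $\Pr[E_1]\le7e^{-L}$. Since $\delta\le\zeta+\Pr[E_1\mid M,Z]$, the first claim follows.

Under $Q$, we have $\|M\|\le2\sqrt{\tau p}+1/8\le1/4$ except with probability $e^{-1/(128\tau)}\le e^{-2m}$. The second claim follows from Lemma 14.

Now suppose that $\delta\le2\zeta$ and $\|M\|\le1/4$. This fails with probability at most $(7/\zeta+7)e^{-L}$. Let $\sigma$ be a label value with $|\sigma|=1$, so that $\pi(\sigma)\ge1/2$. Define
$$q^\sigma(\cdot)=\Pr[w\in\cdot,\ \theta_J=\sigma\mid M,Z]\,/\,\pi(\sigma).$$
Then $\operatorname{def}(F_{\sigma M},q^\sigma)\le4\zeta$. Since $e\sqrt{4\zeta}\le\epsilon/2$, Lemma 8 gives
$$\operatorname{def}((1-\epsilon/2)UF_{\sigma M},Uq^\sigma)\le e^{-L}.$$

For (a), $q_t\ge\pi(1)Uq^1$ and $\pi(1)\ge1-\epsilon/2$. For (b), $q_t=\frac12Uq^1+\frac12Uq^{-1}$. In both cases $\operatorname{def}((1-\epsilon)F,q_t)\le e^{-L}$. The expectation is therefore at most $(7/\zeta+8)e^{-L}$, which is at most $1/(100T)$ by the choice of $C_L$. □

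### 4.3 Proofs of the Main Theorems

*Proof of Theorem 1.* Suppose that $s$ obeys the bound in Lemma 11, which is at least $c\,kdD$ for a suitable $c=c(\epsilon,\Delta)$. In the simulation, $N_j$ is independent of $(X,\theta,Z_T)$. Among balls of a given radius, a Gaussian puts the most mass on the one about its mean. Together with Eqn. 2, this gives
$$\Pr[\|\hat\omega_j-\omega'_j\|<\Delta/2]\le\Pr[\|N_j\|<\sqrt D/2]+\epsilon/100\le1/20.$$

An average error of at most $\Delta/4$ requires this event for at least half of the indices $j$. So the learner succeeds in the simulation with probability at most $1/10$. By Lemmas 11 and 4(i), there are $\epsilon$-nasty sources on which its average success probability is at most $1/5$. □

*Proof of Theorem 2.* The upper bound is Proposition 10. For the lower bound, take the Gaussian family of Proposition 9 and its $k$-fold mixture. The map $(j,x)\mapsto x+jn\,e_1$ sends this mixture into $\mathcal G_{n,k}$. It also sends nasty sources to nasty sources, since the adversary can draw the index of a clean point from its conditional law.

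Suppose that a learner finds the image mixture to within $c_0\sqrt\epsilon$. Choose parameters $\hat M_j$ whose image mixture is nearest to its output. The index $j$ can be read from the first coordinate except with probability $2e^{-n^2/8}$. Therefore
$$\frac1k\sum_jd_{TV}(F_{\hat M_j},F_{M_j})\le2c_0\sqrt\epsilon+4e^{-n^2/8}.$$
By Eqn. 1, the average of $\|\hat M_j-M_j\|_F$ is at most $\Delta/4$ when $c_0$ is small and $n$ is large. Theorem 1 applies with $D=n^2/4$ and $d=n/32$. □

*Proof of Theorem 3.* Suppose that the stated inequality fails, so that Section 4.2 applies. By Lemmas 15 and 4(ii), there are $\epsilon$-malicious sources that reproduce the simulated law of $(M,Z_T)$ to within $1/100$. It is enough to show that, with probability $9/10$ in the simulation, the instance is admissible and the learner fails.

By Lemma 15, the covariances are well-conditioned with probability $0.99$. By Eqn. 5, given $(X,\theta,Z_T)$, the matrix $M$ is Gaussian with covariance at least $\frac34\tau I$. So for any $\hat M$ determined by $Z_T$, with probability $0.99$,
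$$\rho^2\|M-\hat M\|_F\ge\rho^2\sqrt\tau\,p/2=2\Delta.\tag{6}$$
The covariance of $UF_M$ has upper right block $\rho^2M$. Taking $\rho^2\hat M$ to be the same block of $\hat\Sigma$ settles (a).

For (b), Eqn. 6 with $\hat M=0$ shows that the components are separated as required. Let $f:\mathbb{R}^n\to\{\pm1\}$ describe the learner's partition, and let
$$\alpha=\tfrac12E_{UF_M}f-\tfrac12E_{UF_{-M}}f.$$
Success means that $|\alpha|\ge1/2$.

Run one more step of the simulation with $Z=Z_T$, producing a point $x$ from row $J$. Given $(M,Z_T)$, the law of $(\theta_J,x)$ is within $\delta$ of that of a labelled point from $F$. Hence
$$E|\alpha|\le E[\operatorname{sign}(\alpha)\,\theta_Jf(x)]+2E\delta\le E\Big|\frac1m\sum_i\theta_if_i\Big|+2E\delta,$$
where $f_i=E[f(x)\mid Z_T,\tilde X,J=i]$. The numbers $f_i$ lie in $[-1,1]$ and are independent of the labels, which are uniform signs. So $E|\alpha|\le m^{-1/2}+2\zeta+14e^{-L}\le0.01$, and the learner succeeds with probability at most $0.02$.

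For the converse, apply Proposition 10 to the class of admissible distributions. For (a), Eqn. 1 turns total variation distance $O(\epsilon)$ into Frobenius distance $O(\epsilon)$.

For (b), each true component is within total variation distance $0.99$ of some component of the output. Otherwise the two mixtures would be at distance at least $0.48$. By Eqn. 1, when $\Delta$ is large we can name the output covariances so that $\|\hat\Sigma_\pm-\Sigma_\pm\|_F\le C$.

Let $V=\hat\Sigma_+-\hat\Sigma_-$, and classify by the sign of $x^TVx-\frac12\langle V,\hat\Sigma_++\hat\Sigma_-\rangle$. Under the two components this statistic has mean $\pm\frac12\|V\|_F^2+O(\|V\|_F)$ and standard deviation $O(\|V\|_F)$. Since $\|V\|_F\ge\Delta$, Chebyshev's inequality bounds the error by $O(\Delta^{-2})$. □
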